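# A classification of Borel–Kolmogorov paradoxes via codimension and capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Maximum Entropy (MaxEnt) posterior gives a meaning to conditioning on a null event once a metric is chosen. We ask how it depends on that choice when the event is an arbitrary compact set. We first characterize the events that are free of the Borel–Kolmogorov paradox: a posterior that is not a point mass is common to all bi-Lipschitz equivalent metrics exactly when the probability of the neighbourhoods of the event is slowly varying. We then give a formula valid for every compact null set of $\mathbb R^n$. Whenever the posterior exists, the metric enters it only through a Choquet capacity of its infinitesimal unit balls. This capacity is translation invariant, and homogeneous of degree equal to the Minkowski codimension of the event. Conversely, every such capacity is produced by some event. On a Brownian path the capacity is the Newtonian one in dimension three or more, while in the plane the paradox disappears. Finally, we show that a volume form cannot replace the metric for events of intermediate dimension with positive Hausdorff measure and finite Minkowski content, although it can for other events of the same dimension.

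**Keywords:** Borel–Kolmogorov paradox; Choquet capacity; Conditional probability; Maximum Entropy Principle; Minkowski content; Regular variation.

**MSC2020:** 60A10 (primary); 28A75, 28A80, 60D05, 62F15 (secondary).

## 1 Introduction

Given a prior $\nu$ on a metric space $(E,d)$ and a closed event $A$ with $\nu(A)=0$, Trésor and Lukashchuk [17] derive from the Maximum Entropy Principle the posterior

$$\nu_d(\mathrm dx\mid A)=\lim_{r\downarrow0}\ \frac{e^{-d(x,A)^2/r^2}\,\nu(\mathrm dx)}{\int_E e^{-d(u,A)^2/r^2}\,\nu(\mathrm du)},\tag{1.1}$$

whenever the weak limit exists. In this framework, the Borel–Kolmogorov paradox is the fact that (1.1) depends on $d$. When $A$ is a submanifold, the coarea formula describes this dependence. The definition also covers events with no tangent planes and no induced volume, and for those the dependence has not been described.

It varies from one event to another. On the real line, take a prior whose density is constant on $[-1,4]$ and a sequence $t_k\downarrow0$ in $(0,1]$. Let $A$ consist of the points $0$, $2$, $t_k$ and $2+t_k$. The Euclidean posterior is $\frac12(\delta_0+\delta_2)$. Now change the metric so that lengths are doubled near $[2,3]$ and unchanged near $[0,1]$. The posterior odds of $2$ against $0$ become

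$$\tfrac12\ \text{ if } t_k=2^{-k},\qquad \tfrac1{\sqrt2}\ \text{ if } t_k=\tfrac1k,\qquad 1\ \text{ if } t_k=\tfrac1{\log(k+2)},\tag{1.2}$$

because the $r$-neighbourhood of each cluster has length asymptotically proportional to $r\log(1/r)$, $\sqrt r$ and $1/\log(1/r)$ respectively. The three events are countable, null and homeomorphic, yet the third one does not notice the change of metric.

The metric is the one input that a statistician must add to the model in order to use (1.1). It is therefore natural to ask *which null events ignore it, and what the others can see of it*. This work answers both questions:

1. A characterization of the events free of the paradox, in any separable metric space, and a sharp bound on the size of the paradox for the others (Section 3.1).
2. A formula for the posterior on an arbitrary compact null set of $\mathbb R^n$, in which the metric appears only through a homogeneous capacity of its unit balls (Section 3.2).
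3. A converse showing that every such capacity occurs, and a criterion for the posterior to survive a conformal change of metric (Section 3.3).

We apply these results to Brownian paths and to the question of whether a reference volume could replace the metric (Section 4), and discuss their scope in Section 5. Proofs are collected in Appendix A.

## 2 Related Work and Background

### 2.1 The MaxEnt posterior and Minkowski content

Let $(E,d)$ be a separable metric space with a Borel prior $\nu$, and let $A\subset\operatorname{supp}\nu$ be a nonempty closed null set. Write $A^r=\{x:d(x,A)\le r\}$, and $m(f)$ for the integral of $f$ against a measure $m$.

**Definition 1 (MaxEnt posterior [17]).** Set
$$m_r(\mathrm dx)=e^{-d(x,A)^2/r^2}\,\nu(\mathrm dx),\qquad Z(r)=m_r(E).$$
The posterior $\mu_d=\nu_d(\cdot\mid A)$ is the weak limit of $m_r/Z(r)$ as $r\downarrow0$, when this limit exists.

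In [17] the distance is truncated and the parameter is the multiplier $a=r^{-2}$. Truncation is immaterial, since $Z(r)\ge\nu(A^{\eta/2})e^{-\eta^2/4r^2}$ gives
$$e^{-\eta^2/r^2}=o(Z(r))\qquad\text{for every }\eta>0.\tag{2.1}$$

Mosegaard and Tarantola [14] condition on the neighbourhoods $A^r$ instead. By the next lemma, our formula also applies to their limit.

**Lemma 2 (From neighbourhoods to MaxEnt).** *If $\nu(\cdot\mid A^r)$ converges weakly as $r\downarrow0$, then $\mu_d$ exists and equals the limit.*

*Proof.* See Appendix A.1.

A positive function $v$ is *regularly varying* of index $\kappa$ if $v(tr)/v(r)\to t^\kappa$ as $r\downarrow0$, for all $t>0$. It is *slowly varying* if $\kappa=0$. As a function of $r^{-2}$, $Z$ is the Laplace transform of the law of $d(\cdot,A)^2$. By Karamata's Tauberian theorem [1, Thm. 1.7.1′], $Z(r)$ is therefore regularly varying of index $\kappa\ge0$ if and only if $\nu(A^r)$ is.

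In geometric measure theory, the limit of $\nu(\cdot\mid A^r)$ is a normalized local Minkowski content. Its dependence on the metric is known for two classes of sets. For compact rectifiable sets and an arbitrary norm, Fryš [6] shows that the content integrates the volume of the projection of the unit ball onto the normal space; see [3] for boundaries. For self-similar sets, Winter [19] identifies the Euclidean limit, and Freiberg and Kombrink [5] compute how the local content transforms under conformal maps. These are the closest earlier results that we know, and both rely on the special structure of the set. Conditioning through Hausdorff measures, a different construction, is studied in [2].

We make no structural assumption. The main tools are an averaging over scales modelled on Patterson's construction of conformal densities [15], and distributions of blow-ups in the spirit of [7, 13].

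### 2.2 Stable capacities

Let $B$ be the closed Euclidean unit ball of $\mathbb R^n$ and $|C|$ the Lebesgue measure of a set $C$. A *body* is an origin-symmetric compact convex set $K$ with nonempty interior, and $\|\cdot\|_K$ is its norm.

Let $\mathcal F$ be the space of nonempty closed subsets of $\mathbb R^n$ with the Fell topology. It is locally compact and second countable. For compact $C$, the set $\mathcal F_C=\{F:F\cap C\ne\emptyset\}$ is compact, and every compact subset of $\mathcal F$ lies in some $\mathcal F_C$ [10, 12].

**Definition 3 (Stable capacity).** A *stable capacity of index $\kappa$* is a function $w(C)=\Lambda(\mathcal F_C)$ of compact sets, where $\Lambda$ is a translation-invariant Radon measure on $\mathcal F$, such that
$$w(tC)=t^\kappa w(C)\quad(t>0),\qquad w(B)=1 .$$

These functionals are due to Matheron [10], for whom they describe the stationary random sets that are stable under unions. They are monotone and subadditive. If $K\subset e^\varepsilon K'$ then $w(K)\le e^{\kappa\varepsilon}w(K')$, so the stable capacities of a given index are positive and equicontinuous on bodies. The union $\Xi$ of a Poisson process of intensity $\Lambda$ is a stationary random closed set with
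$$\mathbb P(\Xi\cap C\neq\emptyset)=1-e^{-w(C)}.\tag{2.2}$$

## 3 The Posterior as a Function of the Metric

### 3.1 Events free of the paradox

The *codimension* of $A$ is
$$\kappa=\liminf_{r\downarrow0}\frac{\log\nu(A^r)}{\log r}.\tag{3.1}$$
It is the same for bi-Lipschitz equivalent metrics, and it limits how far their posteriors can be from each other.

**Theorem 4 (Size of the paradox).** *Let $\kappa<\infty$, and let $d'$ be a metric with $L^{-1}d\le d'\le Ld$. If both posteriors exist, then*
$$L^{-2\kappa}\mu_d\le\mu_{d'}\le L^{2\kappa}\mu_d .$$

*Proof.* See Appendix A.2.

An event of codimension zero thus has at most one posterior in a whole bi-Lipschitz class. Compact null Besicovitch sets in $\mathbb R^2$ and $\mathbb R^3$ are examples, for priors with a continuous positive density [4, 18].

To decide when every metric actually returns that posterior, one test is enough. Call $d'$ a *conformal change* of $d$, with continuous factor $\omega>0$, if it is bi-Lipschitz equivalent to $d$ and $d'(y,z)/d(y,z)\to\omega(x)$ whenever $y\ne z$ both tend to $x$.

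**Theorem 5 (Events free of the paradox).** *Suppose that $\mu_d$ exists and is not a point mass. The following are equivalent.*

1. *The function $r\mapsto\nu(A^r)$ is slowly varying.*
2. *For every metric bi-Lipschitz equivalent to $d$, the posterior exists and equals $\mu_d$.*
3. *This holds for one conformal change of $d$ whose factor is not constant on $\operatorname{supp}\mu_d$.*

*Proof.* See Appendix A.3.

### 3.2 A formula for every compact event

From now on $E=\mathbb R^n$, the event $A$ is compact with $|A|=0$, and a *prior* has a continuous positive density $p$. Then $n-\kappa$ is the upper Minkowski dimension of $A$. By (2.1) only a neighbourhood of $A$ matters, so the results also apply in a chart of a manifold.

**Definition 6 (Finsler metric).** A metric $d$ on $\mathbb R^n$ is *Finsler* if it is bi-Lipschitz equivalent to the Euclidean metric and there is a continuous field of bodies $(K_x)$ such that $d(y,z)/\|y-z\|_{K_x}\to1$ whenever $y\neq z$ both tend to $x$.

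Riemannian distances correspond to fields of ellipsoids. The following is our main result.

**Theorem 7 (General formula).** *Let $A\subset\mathbb R^n$ be any nonempty compact null set, and let $\kappa$ be its codimension. There are a probability measure $\sigma$ on $A$ and a measurable family $(w_x)_{x\in A}$ of stable capacities of index $\kappa$, both depending on $A$ alone, with the following property. For every prior and every Finsler metric for which the MaxEnt posterior exists,*
$$\nu_d(\mathrm dx\mid A)=\frac{p(x)\,w_x(K_x)\,\sigma(\mathrm dx)}{\int_A p(u)\,w_u(K_u)\,\sigma(\mathrm du)}.\tag{3.2}$$

*Proof.* See Appendix A.4.

**Corollary 8 (Conformal changes and extreme codimensions).**

1. *If $d$ is Finsler, $d'$ is a conformal change with factor $\omega$, and both posteriors exist, then $\mu_{d'}\propto\omega^{-\kappa}\mu_d$.*
2. *If $\kappa=0$, then $w_x(K)=1$ for every body $K$.*
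3. *If $\kappa=n$, then $w_x(K)=|K|/|B|$ for every body $K$.*

*Proof.* See Appendix A.5.

The first assertion accounts for the odds $2^{-\kappa}$ in (1.2). It also shows that the constant in Theorem 4 is sharp: take $\omega=L^{-1}$ on a set of small posterior mass and $\omega=L$ on most of the rest.

### 3.3 The converse, and existence

Between the two extreme codimensions, Theorem 7 cannot say more about the capacities, because all of them occur.

**Theorem 9 (Every capacity occurs).** *Let $0<\kappa<n$. Let $\sigma$ be a probability measure with compact support $S$ such that $|S+rB|=o(r^\kappa)$, and let $(w_x)_{x\in S}$ be a measurable family of stable capacities of index $\kappa$. There is a compact null set $A\supset S$ of codimension $\kappa$, with $A\setminus S$ countable, whose posterior exists for every prior and every Finsler metric and is given by (3.2).*

*Proof.* See Appendix A.6.

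Some condition on $S$ is needed, since the support of $\sigma$ in Theorem 7 has upper Minkowski dimension at most $n-\kappa$.

For other events, a change of metric can destroy the posterior. Within a conformal class there is an exact criterion.

**Proposition 10 (Existence after a conformal change).** *Let $d$ be Finsler and suppose that $\mu_d$ exists. If $\nu(A^r)$ is regularly varying, every conformal change of $d$ has a posterior. If it is not, a conformal change can have a posterior only when the values of its factor on $\operatorname{supp}\mu_d$ lie in a geometric progression.*

*Proof.* See Appendix A.7.

For instance, let $A$ be the middle-thirds Cantor set, with a prior that is constant near $A$. The Euclidean posterior exists by [19] and Lemma 2. However, $r^{-\kappa}\nu(A^r)$ is asymptotic to a nonconstant periodic function of $\log r$ [8]. The analytic change of metric $e^x|\mathrm dx|$ near $A$ therefore leaves no posterior at all.

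In summary, an event sees the metric through (i) an exponent, which is its codimension, and (ii) a field of stable capacities with that index. The field is trivial in codimension zero, is the volume in codimension $n$, and is unrestricted in between.

## 4 Conditioning on Irregular Events

### 4.1 A point on a Brownian path

Suppose that an object is known to lie on the trace $A=W[0,1]$ of a given realization of Brownian motion in $\mathbb R^n$. Write $\operatorname{Cap}$ for the Newtonian capacity.

**Proposition 11 (Posteriors on a Brownian path).** *For almost every path, the following holds for all priors.*

1. *If $n\ge3$, then for every Finsler metric the posterior is the law of $W_\tau$, where $\tau\in[0,1]$ has density proportional to $p(W_t)\operatorname{Cap}(K_{W_t})$.*
2. *If $n=2$, the same holds with density proportional to $p(W_t)$, for every metric bi-Lipschitz equivalent to the Euclidean one.*

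*Proof.* See Appendix A.8.

Statisticians who use different bi-Lipschitz maps of the plane may disagree about the position of a point on a circle, but they agree about its position on a Brownian path.

### 4.2 Can a volume replace the metric?

A reference volume is a weaker modelling input than a metric, and by Corollary 8 it suffices in codimension $n$. In intermediate codimension the answer is not decided by the dimension alone. Below, $\mathcal H^s$ denotes Hausdorff measure.

**Theorem 12 (Volume against metric).** *Let $n\ge2$ and $0<s<n$.*

1. *Suppose that $\mathcal H^s(A)>0$ and $|A+rB|=O(r^{n-s})$, and fix a prior. Among the smooth Riemannian metrics whose volume is Lebesgue measure, either one has no posterior or two have different posteriors.*
2. *There is a countable compact set of Minkowski dimension $s$ whose posterior exists for all priors and Finsler metrics, is never a point mass, and depends on the metric only through $x\mapsto|K_x|$.*

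*Proof.* See Appendix A.9.

Table 1 gathers the cases met so far.

**Table 1.** What an event sees of the unit ball $K$ of the metric, up to normalization.

| Event in $\mathbb R^n$ | Codimension $\kappa$ | Weight $w_x(K)$ |
|---|---|---|
| Planar Brownian path, or any set of full dimension | $0$ | $1$ |
| Submanifold of dimension $k$ [6] | $n-k$ | volume of the projection of $K$ onto the normal space |
| Brownian path, $n\ge3$ | $n-2$ | $\operatorname{Cap}(K)$ |
| The set of Theorem 12(2) | $n-s$ | $\operatorname{vol}(K)^{\kappa/n}$ |
| Any set of Minkowski dimension $0$ | $n$ | $\operatorname{vol}(K)$ |

## 5 Discussion

The paradox is usually attributed to the conditioning event having probability zero. Theorem 5 locates it more precisely, in the speed at which the probability of the neighbourhoods tends to zero. When this decay is slowly varying, the bi-Lipschitz class of the metric is all that the modeller has to supply. Otherwise, Theorem 4 provides a sensitivity analysis: misjudging distances by a factor $L$ changes each posterior probability by a factor of at most $L^{2\kappa}$.

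Formula (3.2) also limits what can be learnt by comparing metrics on data, as proposed in [17]. Data conditioned on one event carry information only about the product $p(x)w_x(K_x)$, up to a constant. In particular, a conformal factor $\omega$ cannot be distinguished from multiplying the prior by $\omega^{-\kappa}$.

Two questions are left open. Theorem 9 realizes every field of capacities, but over a support that is thinner than the event, and we do not determine which fields occur when $A=\operatorname{supp}\sigma$. Proposition 10 settles existence within a conformal class, and we do not give a criterion for existence under all Finsler metrics.

## A Proofs

Test functions $f$ are bounded, continuous and nonnegative. Primes denote objects attached to $d'$. The letters $c$ and $C$ denote positive constants that may change from line to line.

### A.1 Proof of Lemma 2

By Fubini's theorem,
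$$m_r=\int_0^\infty 2\rho r^{-2}e^{-\rho^2/r^2}\,\nu|_{A^\rho}\,\mathrm d\rho .$$
So $m_r/Z(r)$ is a mixture of the measures $\nu(\cdot\mid A^\rho)$. The radii $\rho>\eta$ have total weight at most $e^{-\eta^2/r^2}/Z(r)$, which tends to $0$ by (2.1). ∎

### A.2 Proof of Theorem 4

We have $m_{r/L}\le m'_r\le m_{Lr}$, and therefore
$$\frac{Z(r/L)}{Z(Lr)}\cdot\frac{m_{r/L}(f)}{Z(r/L)}\ \le\ \frac{m'_r(f)}{Z'(r)}\ \le\ \frac{Z(Lr)}{Z(r/L)}\cdot\frac{m_{Lr}(f)}{Z(Lr)}.\tag{A.1}$$
We may assume $L>1$. It suffices to show that $\liminf_{r\downarrow0} Z(Lr)/Z(r/L)\le L^{2\kappa}$.

Otherwise there is $\kappa'>\kappa$ with $Z(r/L^2)\le L^{-2\kappa'}Z(r)$ for all small $r$. Iterating and using that $Z$ is nondecreasing gives $Z(r)=O(r^{\kappa'})$. Since $\nu(A^r)\le eZ(r)$, this contradicts (3.1). ∎

### A.3 Proof of Theorem 5

*(1) implies (2).* By Karamata's theorem, $Z$ is slowly varying. Both sides of (A.1) then tend to $\mu_d(f)$.

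*(2) implies (3).* We only have to exhibit a conformal change. Choose a continuous $\omega:E\to[1,2]$ that is not constant on $\operatorname{supp}\mu_d$. Let $d'(y,z)$ be the infimum of
$$\sum_i\max\{\omega(u_i),\omega(u_{i+1})\}\,d(u_i,u_{i+1})$$
over finite chains $(u_i)$ from $y$ to $z$. This is a metric with $d\le d'\le2d$. If $y$ and $z$ are within $\eta$ of $x$, chains leaving the ball of radius $5\eta$ about $x$ can be ignored. So $d'(y,z)/d(y,z)$ lies between the infimum and the supremum of $\omega$ on that ball.

*(3) implies (1).* Choose $x_1,x_2\in\operatorname{supp}\mu_d\subset A$ and numbers $\omega_1,\omega_2$ with $\omega(x_1)<\omega_1<\omega_2<\omega(x_2)$. For $y$ near $x_i$, only points of $A$ near $x_i$ matter in $d(y,A)$ and $d'(y,A)$. Hence $d'(y,A)\le\omega_1d(y,A)$ near $x_1$, and $d'(y,A)\ge\omega_2d(y,A)$ near $x_2$.

Take test functions $f_1,f_2$ supported in these neighbourhoods, with $\mu_d(f_i)>0$. Then
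$$\frac{\mu_d(f_1)}{\mu_d(f_2)}=\lim_{r\downarrow0}\frac{m'_r(f_1)}{m'_r(f_2)}\ge\limsup_{r\downarrow0}\frac{m_{r/\omega_1}(f_1)}{m_{r/\omega_2}(f_2)}=\frac{\mu_d(f_1)}{\mu_d(f_2)}\,\limsup_{r\downarrow0}\frac{Z(r/\omega_1)}{Z(r/\omega_2)} .$$
As $Z$ is nondecreasing, $Z(tr)/Z(r)\to1$ for $t=\omega_2/\omega_1>1$. Iteration and monotonicity extend this to all $t>0$, and Karamata's theorem gives (1). ∎

### A.4 Proof of Theorem 7

Put $V(r)=|A+rB|$, so that $\kappa=\liminf\log V(r)/\log r$. For $t\ge1$, the ball $tB$ is covered by at most $(3t)^n$ translates of $B$. Hence
$$V(tr)\le(3t)^nV(r),\qquad V(r)\ge|B|r^n.\tag{A.2}$$

*Step 1: an average over scales.* Let $\varepsilon_j=1/j$. Choose $r_j\le\frac12$ so small that $r_j^{\varepsilon_j}\to0$, and such that $V(r_j)\ge r_j^{\kappa+\varepsilon_j/2}$. Define
$$k_j(r)=c_j\,r^{-\kappa}\min\Big(\frac r{r_j},\frac{r_j}r\Big)^{\varepsilon_j},\qquad\langle h\rangle_j=\int_0^1h(r)\,k_j(r)\,\frac{\mathrm dr}r,$$
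with $c_j$ fixed by $\langle V\rangle_j=1$. This is possible because $V(r)\le r^{\kappa-\varepsilon_j/2}$ for small $r$.

The contribution of $[r_j,2r_j]$ to $\langle V\rangle_j$ shows that $c_j\le Cr_j^{-\varepsilon_j/2}$. Thus $k_j\to0$ uniformly on $[\eta,\infty)$, for every $\eta>0$. Moreover $k_j(r/t)/k_j(r)\to t^\kappa$ uniformly in $r$, for every $t>0$. Consequently, if $h$ is measurable and $h/V$ is bounded on bounded intervals, then as $j\to\infty$
$$\langle h\rangle_j\to0\ \text{ if }h=o(V)\text{ at }0,\qquad\qquad\langle h(t\,\cdot)\rangle_j-t^\kappa\langle h\rangle_j\to0.\tag{A.3}$$

*Step 2: the distribution of blow-ups.* For a function $\Phi$ on $\mathbb R^n\times\mathcal F$, set
$$h_\Phi(r)=\int_{\mathbb R^n}\Phi\Big(y,\frac{A-y}r\Big)\mathrm dy,\qquad M_j(\Phi)=\langle h_\Phi\rangle_j .$$
The set $(A-y)/r$ meets $tB$ exactly when $y\in A+trB$. So $M_j$ is a measure, and by (A.2)
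$$M_j(\mathbb R^n\times\mathcal F_B)=1,\qquad M_j(\mathbb R^n\times\mathcal F_{tB})\le(3t)^n\quad(t\ge1).\tag{A.4}$$
Pass to a subsequence along which $M_j$ converges vaguely to a Radon measure $M$. This choice depends on $A$ alone.

Let $\Phi$ be continuous with compact support, so that $|h_\Phi|\le CV$. We apply (A.3) three times.

- If the support of $\Phi$ misses $A\times\mathcal F$, then $h_\Phi(r)=0$ for small $r$. So $M$ is carried by $A\times\mathcal F$.
- If $\Psi(y,F)=\Phi(y,F+u)$, then $h_\Psi(r)=\int\Phi(y+ru,(A-y)/r)\,\mathrm dy=h_\Phi(r)+o(V(r))$ by uniform continuity. So $M(\Psi)=M(\Phi)$.
- If $\Psi(y,F)=\Phi(y,F/t)$, then $h_\Psi(r)=h_\Phi(tr)$. So $M(\Psi)=t^\kappa M(\Phi)$.

Define $\sigma(U)=M(U\times\mathcal F_B)$. The scaling relation gives $M(U\times\mathcal F_{tB})=t^\kappa\sigma(U)$. We can therefore disintegrate $M=\sigma(\mathrm dx)\Lambda_x(\mathrm dF)$, where each $\Lambda_x$ is a Radon measure with $\Lambda_x(\mathcal F_B)=1$.

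By uniqueness of the disintegration, $\sigma$-almost every $\Lambda_x$ inherits the translation and scaling relations for rational $u$ and $t$, and then for all $u$ and $t$ by continuity. Thus $w_x(C)=\Lambda_x(\mathcal F_C)$ is a stable capacity of index $\kappa$. On the exceptional set, let $w_x$ be any one of the others.

The function $\delta_K(F)=\inf_{u\in F}\|u\|_K$ is jointly continuous in the body $K$ and the set $F$, and
$$\Lambda_x\{\delta_K\le t\}=t^\kappa w_x(K).\tag{A.5}$$
In particular $\{\delta_K=1\}$ is $M$-null. On $\{\delta_K\le1\}$, the first coordinate stays in the compact set $A+K$ under every $M_j$. Vague convergence then gives
$$\Big\langle r\mapsto\int_{A+rK}f(y)\,\mathrm dy\Big\rangle_j\longrightarrow\int_Af(x)\,w_x(K)\,\sigma(\mathrm dx).\tag{A.6}$$
Taking $f=1$ and $K=B$ shows that $\sigma$ is a probability measure.

*Step 3: identification of the posterior.* Fix a prior and a Finsler metric. By (A.2), points at a fixed positive distance from $A$ contribute $O(e^{-c/r^2})=o(V(r))$ to $m_r$. Summing (A.2) over shells around $A$ also gives
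$$cV(r)\le Z(r)\le CV(r)\qquad(r\le1).\tag{A.7}$$

Given a test function $f$, let $g\ge0$ be continuous with compact support and equal to $fp$ near $A$. Put
$$\Phi(y,F)=g(y)\exp\big(-\delta_{K_y}(F)^2\big).$$
This function is continuous and at most $Ce^{-c\,\delta_B(F)^2}$. By (A.4), its tails are uniformly small under the $M_j$, and $h_\Phi\le CV$. Hence, using (A.5),
$$\langle h_\Phi\rangle_j\longrightarrow M(\Phi)=\Gamma\big(1+\tfrac\kappa2\big)\int_Af(x)\,p(x)\,w_x(K_x)\,\sigma(\mathrm dx).$$

Let $\varepsilon>0$. By Definition 6 and the compactness of $A$, the ratio of $d(y,A)$ to $\delta_{K_y}(A-y)$ lies in $[e^{-\varepsilon},e^\varepsilon]$ for all $y\notin A$ close enough to $A$. Therefore
$$h_\Phi(e^{-\varepsilon}r)-o(V(r))\le m_r(f)\le h_\Phi(e^\varepsilon r)+o(V(r)).$$
Applying (A.3) and letting $\varepsilon\downarrow0$ yields $\langle r\mapsto m_r(f)\rangle_j\to M(\Phi)$.

If the posterior exists, then $m_r(f)=\mu_d(f)\,m_r(1)+o(V(r))$ by (A.7). Averaging this identity gives
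$$\int_Afp\,w_x(K_x)\,\mathrm d\sigma=\mu_d(f)\int_Ap\,w_x(K_x)\,\mathrm d\sigma,$$
which is (3.2). ∎

### A.5 Proof of Corollary 8

The unit balls of $d'$ are $K_x/\omega(x)$, so (1) follows from homogeneity. Every body lies between two Euclidean balls, which gives (2).

For (3), let $Q=[-1,1]^n$ and $b=w(Q)/|Q|$. Covering by small cubes shows that $w(C)\le b|C|$ for every compact $C$ whose boundary is null. If a body $K$ lies in $tQ$, then
$$b|tQ|=w(tQ)\le w(K)+w(tQ\setminus\operatorname{int}K)\le w(K)+b(|tQ|-|K|).$$
Hence $w(K)=b|K|$, and $w(B)=1$ determines $b$. ∎

### A.6 Proof of Theorem 9

We first imitate one capacity, over a long range of scales, by a periodic set of points. For a periodic set $P$, let $D_P(K)$ be the fraction of space covered by $P+K$.

**Lemma A.1.** *Let $w$ be a stable capacity of index $\kappa\in(0,n)$, and let $T\ge1$ be an integer. There is a discrete set $P$, periodic under a cubic lattice, such that for $1\le L\le2^T$ and every body with $L^{-1}B\subset K\subset LB$,*
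$$\big|t^{-\kappa}D_P(tK)-w(K)\big|\le C\big(T^{-1}+t^\kappa+2^{-T}/t\big)\qquad(2^{-T}\le t\le1),\tag{A.8}$$
$$t^{-\kappa}D_P(tK)\le C\,(2^Tt)^{n-\kappa}\qquad(t>0).\tag{A.9}$$
*The constant $C$ depends only on $L$, $n$ and $\kappa$.*

*Proof.* Put $\eta=2^{-T}$ and $\varepsilon=\eta^\kappa/T$. We first find a periodic closed set $F$ such that
$$\big|D_F(K)-(1-e^{-w(K)})\big|\le\varepsilon\qquad\text{for all bodies with }\eta^2B\subset K\subset\eta^{-1}B.\tag{A.10}$$
These bodies form a compact family. Each of them therefore lies between two members of a fixed finite family of bodies whose capacities differ by at most $\varepsilon/2$. By monotonicity, it suffices to achieve an error $\varepsilon/2$ on that finite family.

Cut a cube of side $NR$ into $N^n$ closed cubes of side $R$. Place in each the trace of an independent copy of the random set $\Xi$ of (2.2), and repeat the result periodically. A point that is not within a fixed distance of the boundary of its small cube is covered with probability $1-e^{-w(K)}$, and this event depends on that cube alone. The other points occupy a fraction at most $\varepsilon/4$ of space if $R$ is large. For $N$ large, the law of large numbers then provides a realization $F$ satisfying (A.10).

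Let $P$ be a maximal $\eta$-separated periodic subset of $F$, so that $P\subset F\subset P+\eta B$. The balls of radius $\eta/2$ about the points of $P$ have disjoint interiors, and $D_F(\eta B)\le2\eta^\kappa$. So $P$ has at most $C\eta^{\kappa-n}$ points per unit volume, which gives (A.9).

For $\eta\le t\le1$, (A.10) gives $D_P(tK)\le t^\kappa(w(K)+1/T)$. This implies (A.8) when $t<2L\eta$, since $\eta/t$ is then bounded below. When $t\ge2L\eta$, put $t'=t-L\eta$. Then $F+t'K\subset P+tK$, so
$$D_P(tK)\ge (t')^\kappa w(K)-t^{2\kappa}w(K)^2-t^\kappa/T .$$
As $(t'/t)^\kappa\ge1-C\eta/t$, this completes (A.8). ∎

*Construction of $A$.* Choose points $x_1,x_2,\dots$ of $S$ such that, for every continuous function $g$ and every continuous field of bodies,
$$\frac1T\sum_{i\le T}g(x_i)\,w_{x_i}(K_{x_i})\xrightarrow[T\to\infty]{}\int g(x)\,w_x(K_x)\,\sigma(\mathrm dx).\tag{A.11}$$
Almost every independent sample from $\sigma$ will do. Indeed, the strong law of large numbers handles a countable dense set of pairs $(g,K_\cdot)$, and the $w_x$ are equicontinuous.

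Let $P_{i,T}$ be the set given by Lemma A.1 for $w_{x_i}$ and $T$. For $j\ge j_0$, with $j_0$ large, choose positive integers $T_j$ that increase to infinity so slowly that:

- $T_j\le\log j$ and $T_{2j}\le T_j+1$;
- the periods of the sets $P_{i,T_j}$, $i\le T_j$, are at most $j$.

Generation $j$ consists of closed axis-parallel cubes $Q_{j,i}$, $i\le T_j$, whose common side $\ell_j$ is given by
$$\ell_j^{\,n}=2^{-\kappa j}\,T_j^{-2}.$$
We place them one at a time. The centre of $Q_{j,i}$ is within $\ell_j^{1/2}$ of $x_i$, and at least $\ell_j^{3/4}$ away from the centres already placed in generations $j-2T_j,\dots,j$. There is room for this, because only $O(\log^2j)$ centres must be avoided and $\ell_j$ is exponentially small. Set
$$A_{j,i}=Q_{j,i}\cap2^{-j}P_{i,T_j},\qquad A=S\cup\bigcup_{j,i}A_{j,i}.$$
Each $A_{j,i}$ is finite, and these sets accumulate only on $S$. So $A$ is compact and null, and $A\setminus S$ is countable.

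*Volume of one piece.* Fix a Finsler metric, and choose $L$ larger than twice its bi-Lipschitz constant. Let $2^{-m-1}<r\le2^{-m}$, and write $T=T_m$ and $t_j=2^jr$. The generations with $2^{T_j}<L$ form a finite set of points. They contribute $O(r^n)$ to $|A^r|$ and are ignored below.

For $j\le m$, both $r$ and the period of $2^{-j}P_{i,T_j}$ are at most $j2^{-j}$, which is $o(\ell_j)$ because $\kappa<n$. Counting period cells gives, uniformly over bodies with $L^{-1}B\subset K\subset LB$,
$$|A_{j,i}+rK|=(1+o_j(1))\,\ell_j^{\,n}D(t_jK)=(1+o_j(1))\,r^\kappa\,T_j^{-2}\,t_j^{-\kappa}D(t_jK).\tag{A.12}$$
Here $D=D_{P_{i,T_j}}$, and $o_j(1)$ is bounded and tends to $0$ as $j\to\infty$. We now split the generations into three ranges.

*Early generations, $j\le m-T+1$.* By (A.9) and (A.12), they contribute to $|A^r|$ at most
$$Cr^\kappa\sum_{j\le m-T+1}T_j^{-1}\,2^{(T+j-m)(n-\kappa)}.$$
Since $T_j\ge T-1$ for $j\ge m/2$, this is $o(r^\kappa)$.

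*Late generations, $j>m$.* The cubes with $\ell_j^{1/2}\le r$ lie in $S+CrB$. Together with $S$, they contribute $o(r^\kappa)$ by the hypothesis on $S$. The other cubes have $j=O(m)$, so there are $O(m\log m)$ of them. Each contributes at most $(\ell_j+2Lr)^n$, for a total of at most
$$C\sum_{j>m}2^{-\kappa j}T_j^{-1}+Cr^nm\log m=o(r^\kappa).$$

*Main generations, $m-T+2\le j\le m$.* Here $T_j\in\{T-1,T\}$ and $2^{-T_j}\le t_j\le1$. The cubes have sides at most $m^C\ell_m$, their centres are at least $\ell_m^{3/4}$ apart, and $r=o(\ell_m)$. Their $r$-neighbourhoods are therefore disjoint for large $m$.

The distance from $Q_{j,i}$ to $x_i$ tends to $0$ uniformly. So, given a small $\varepsilon>0$, for large $m$ the $r$-neighbourhood of $A_{j,i}$ in the metric $d$ lies between $A_{j,i}+e^{-\varepsilon}rK_{x_i}$ and $A_{j,i}+e^{\varepsilon}rK_{x_i}$. By (A.8) and (A.12), for continuous $g$,
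$$r^{-\kappa}\int_{A^r}g\,\mathrm dy=\sum_{j=m-T+2}^m\frac1{T_j^2}\sum_{i\le T_j}\Big[g(x_i)\,w_{x_i}(K_{x_i})+O\big(\varepsilon+T^{-1}+t_j^\kappa+2^{-T}/t_j\big)\Big]+o(1).$$
The sums of $t_j^\kappa$ and of $2^{-T}/t_j$ over this range are bounded. The error terms thus total $O(\varepsilon+1/T)$. There are $T-1$ values of $j$, so (A.11) gives
$$r^{-\kappa}\int_{A^r}g\,\mathrm dy\longrightarrow\int g(x)\,w_x(K_x)\,\sigma(\mathrm dx).$$
Taking $g=1$ shows that $A$ has codimension $\kappa$. Taking $g=fp$ shows that $\nu(\cdot\mid A^r)$ converges to (3.2), and Lemma 2 concludes the proof. ∎

### A.7 Proof of Proposition 10

By (A.2) and (A.7), for small $r$,
$$r\,\partial_rZ(r)=2\int\frac{d(y,A)^2}{r^2}\,e^{-d(y,A)^2/r^2}\,\nu(\mathrm dy)\le CZ(2r)\le CZ(r).$$
Hence $Z(e^\varepsilon r)\le e^{C\varepsilon}Z(r)$.

Let $d'$ be a conformal change with factor $\omega$, and let $x\in A$ and $\varepsilon>0$. As in Appendix A.3, if $f$ is supported close enough to $x$, then $m'_r(f)$ lies between $m_{e^{-\varepsilon}r/\omega(x)}(f)$ and $m_{e^{\varepsilon}r/\omega(x)}(f)$. So all limit points of
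$$m'_r(f)\big/Z(r/\omega(x))\tag{A.13}$$
lie between $e^{-C\varepsilon}\mu_d(f)$ and $e^{C\varepsilon}\mu_d(f)$.

If $\nu(A^r)$ is regularly varying, its index is $\kappa$, and $Z$ is regularly varying with the same index. A fine partition of unity near $A$ then shows that $m'_r/Z(r)\to\omega^{-\kappa}\mu_d$. So $\mu_{d'}$ exists.

Conversely, suppose that $\mu_{d'}$ exists. By Corollary 8 it equals $b\,\omega^{-\kappa}\mu_d$ for some $b>0$. Comparing with (A.13) and letting $\varepsilon\downarrow0$, we get $Z(r/\omega(x))/Z'(r)\to b\,\omega(x)^{-\kappa}$ for each $x\in\operatorname{supp}\mu_d$.

The numbers $t$ with $Z(tr)/Z(r)\to t^\kappa$ form a multiplicative group, which therefore contains all ratios of values of $\omega$ on $\operatorname{supp}\mu_d$. Unless these values lie in a geometric progression, the group is dense. It is then all of $(0,\infty)$, since $Z$ is monotone. Karamata's theorem makes $\nu(A^r)$ regularly varying. ∎

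### A.8 Proof of Proposition 11

If $n=2$, put $v(r)=1/\log(1/r)$ and $b(K)=\pi$. If $n\ge3$, put $v(r)=r^{n-2}$ and $b(K)=\operatorname{Cap}(K)$, suitably normalized. The asymptotics of the Wiener sausage ([9, Ch. VI]; see also [16]) state that, for a body $K$ and times $t_1<t_2$, almost surely
$$\frac{|W[t_1,t_2]+rK|}{v(r)}\xrightarrow[r\downarrow0]{}(t_2-t_1)\,b(K).$$
Outside one null set, this holds for all rational times and a countable dense family of bodies. By monotonicity, it then holds for all bodies.

Cut $[0,1]$ into $N$ equal intervals $I_k$. The limit is additive in the time interval, so for every $L$ the points belonging to two of the sets $W(I_k)+LrB$ have volume $o(v(r))$. For large $N$, the function $fp$ and the field $K_x$ are nearly constant on each $W(I_k)$. Letting $r\downarrow0$ and then $N\to\infty$ gives
$$\frac1{v(r)}\int_{A^r}f\,\mathrm d\nu\longrightarrow\int_0^1f(W_t)\,p(W_t)\,b(K_{W_t})\,\mathrm dt .$$
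Lemma 2 identifies the posterior for Finsler metrics. When $n=2$, the function $v$ is slowly varying, and Theorem 5 covers the remaining metrics. ∎

### A.9 Proof of Theorem 12

*Assertion (1).* The hypotheses give $\kappa=n-s$. We use the energy argument behind Marstrand's projection theorem [11, Ch. 9]. By Frostman's lemma [11, Thm. 8.8], $A$ carries a probability measure $\lambda$ with $\lambda(y+\rho B)\le C\rho^s$ for all $y$ and $\rho$.

For a body $K$, the function $y\mapsto\lambda(y+rK)$ vanishes outside $A+rK$ and has integral $r^n|K|$. The integral of its square is at most $r^n|K|\,\mathcal E(rK)$, where
$$\mathcal E(rK)=(\lambda\otimes\lambda)\{(z,z'):z-z'\in2rK\}.$$
The Cauchy–Schwarz inequality gives $|A+rK|\ge r^n|K|/\mathcal E(rK)$.

Let $\psi(t)$ be the fraction of the sphere of radius $t$ that lies in $K$. It is nonincreasing. Averaging over the Haar probability measure on orthogonal maps $O$, and using the Frostman bound,
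$$\int\mathcal E(rOK)\,\mathrm dO=\iint\psi\Big(\frac{\|z-z'\|_B}{2r}\Big)\lambda(\mathrm dz)\lambda(\mathrm dz')\le Cr^s\int_0^\infty\psi(t)\,t^{s-1}\,\mathrm dt=Cr^sI(K),$$
where $I(K)=\int_K\|u\|_B^{-\kappa}\,\mathrm du$. By Jensen's inequality and the bound $V(r)=O(r^\kappa)$, for $r\le1$,
$$\int|A+rOK|\,\mathrm dO\ge c\,V(r)\,\frac{|K|}{I(K)},\tag{A.14}$$
with $c$ independent of $K$. Averaging over scales, (A.6) and dominated convergence give
$$\iint w_x(OK)\,\sigma(\mathrm dx)\,\mathrm dO\ge c\,\frac{|K|}{I(K)}.\tag{A.15}$$

The proof of (A.14), with $K=B$, also applies to $A\cap U$ for any closed ball $U$ with $\lambda(U)>0$. By (A.6), every neighbourhood of such a ball has positive $\sigma$-measure. Since $\lambda$ has no atoms, $\sigma$ is not a point mass.

Suppose now that all the metrics in the statement give the same posterior. Comparing with the Euclidean metric in (3.2), the function $w_x(K_x)$ is $\sigma$-almost everywhere constant for each of them.

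Let $K=e^GB$, with $G$ symmetric and traceless, and let $x_1\in\operatorname{supp}\sigma$. Choose another point $x_2\in\operatorname{supp}\sigma$, and a smooth compactly supported function $\chi$ equal to $1$ near $x_1$ and to $0$ near $x_2$. The field $K_x=e^{\chi(x)G}B$ defines one of our metrics, and $w_x(K_x)=1$ near $x_2$. Hence $w_x(K)=1$ for $\sigma$-almost every $x$ near $x_1$. As $x_1$ is arbitrary, this holds $\sigma$-almost everywhere.

By (A.15), $I(K)$ is then bounded below over all ellipsoids of volume $|B|$. But for every $R>0$,
$$I(K)\le\int_{K\cap RB}\|u\|_B^{-\kappa}\,\mathrm du+R^{-\kappa}|B| .$$
The integral tends to $0$ as the shortest axis of $K$ does, because $\kappa<n$. The last term is arbitrarily small, because $\kappa>0$. This is a contradiction.

*Assertion (2).* Put $\kappa=n-s$. Let $\Pi_u$ be the law of a Poisson point process of intensity $u$ on $\mathbb R^n$, and set
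$$\Lambda=b\int_0^\infty\Pi_u\,u^{-1-\kappa/n}\,\mathrm du .$$
This measure is translation invariant. For a suitable constant $b$ and every compact $C$,
$$\Lambda(\mathcal F_C)=b\int_0^\infty\big(1-e^{-u|C|}\big)u^{-1-\kappa/n}\,\mathrm du=\big(|C|/|B|\big)^{\kappa/n}.$$
So the right-hand side is a stable capacity of index $\kappa$. Apply Theorem 9 to it, with $\sigma$ uniform on two points. ∎
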